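\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}

\begin{document}

\title{Reusing bits across the trials of rejection sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rejection sampling repeats a random trial until it accepts, and spends fresh random bits on every repetition. We ask how many bits are needed to generate an accepted run exactly when the trial is a black box. Suppose that we know a lower bound $p_0$ on the acceptance probability $p$, and a cutoff $M$ beyond which the length of the trial has a negligible tail. Among samplers that call the trial polynomially often in $M/p_0$, the optimum for every trial is the expected length of the accepted run plus that of the longest rejected run in von Neumann's method, up to $O(\log(M/p_0))$ bits. The second term disappears if $p$ is known. With no prior knowledge, a constant multiple of the same sum suffices, with $O(1/p)$ expected calls. In particular, the leading digits of a sample from a density proportional to an increasing $f:[0,1]^n\to[0,1]$ cost $O(n\log n+\log(1/p))$ expected bits, all rejections included.
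\end{abstract}

\section{Introduction}

Suppose that one percent of the binary words of length $n$ belong to a set $A$, and that we can test any word for membership. We would like an exactly uniform element of $A$. Drawing words until one passes the test takes $100n$ coin tosses on average, although the answer carries fewer than $n$ bits of information.

It is tempting to draw one word and scan its successors until we meet $A$. This favors the elements that follow long gaps. Pseudorandom proposals make such biases small, but an exact method has to remove them without knowing where they are.

We will see that this can be done with polynomially many tests. If we know the density of $A$, the cost is $n+O(\log n)$ tosses. If we only know that the density is at least $1/1000$, the cost is $1.99n+O(\log n)$, and the constant $1.99$ cannot be improved. Both answers come from one formula, which also covers trials that reveal a random number of bits.

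\subsection{Rejection sampling}

Von Neumann's method \cite{von} repeats independent trials until one accepts. If a trial reads $L$ random bits and accepts with probability $p$, a sample costs $\E L/p$ bits on average. By comparison, Knuth and Yao \cite{ky} showed that a fully known discrete distribution can be generated with at most two bits more than its entropy.

Devroye and Gravel \cite{dg} analyzed rejection sampling with random bits and pointed out how far apart these two costs usually are. Langevin and Waese-Perlman \cite{lw}, whose paper is our starting point, studied the factor $\E L$. For increasing functions of $n$ variables, they placed the optimal worst-case cost of one trial between $n+1$ and $2(n+1)^2$ bits. We study the cost of the whole sample, and remove the factor $1/p$.

Nearly optimal rejection samplers are known for explicitly listed probabilities \cite{fldr,ds} and for structured objects such as trees \cite{bd}. Exact recycling of bits \cite{ds2} also uses known probabilities. For black boxes, pairwise independence and expanders let one find an accepted input, or estimate $p$, with few bits \cite{cg,iz,gw}. Expanders also compress dense sets that have a membership test \cite{tvz}. These tools do not by themselves give an exact sample. For primes below $2^n$, Fouque and Tibouchi \cite{ft} unconditionally obtain an approximately uniform sample from $O(n\log n)$ bits and $O(n)$ primality tests.

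\subsection{The setup}

A \textit{trial} $T$ is a deterministic procedure that reads bits one at a time, and then accepts or rejects. On fair bits, it halts almost surely after reading $L\ge1$ of them. The words after which it accepts form a prefix-free set $A$. Put
\[
p=\sum_{w\in A}2^{-|w|},\qquad \mu(w)=\frac{2^{-|w|}}{p},
\]
and assume $p>0$. Von Neumann's method produces a word $W$ with law $\mu$, and the desired sample is a function of $W$. The bit-revealing algorithms of \cite{lw} are trials in this sense.

A \textit{sampler} has its own source of fair bits and sees $T$ only through calls. A \textit{call} is one run of $T$ on bits chosen by the sampler. The run may be paused, resumed or abandoned, and the sampler learns when it halts and with what verdict. The sampler is \textit{exact} for $T$ if it returns a word with law $\mu$. We count its fair bits and its calls, and do not charge for other computation. Logarithms are in base $2$, and the constants in $O(\cdot)$ are absolute unless stated otherwise.

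For integers $t\ge0$, let
\[
u_t=\PR(L>t),\qquad r_t=\PR(L>t,\ T\text{ rejects}).
\]
Given $p_1\in[p,1]$, let $R\ge0$ be an integer random variable, independent of $W$, with
\begin{equation}\label{eq:R}
\PR(R\le t)=\frac{p}{\min(p_1,\,p+r_t)}.
\end{equation}
Our answers involve the quantities
\[
\ell=\E|W|,\qquad \rho(p_1)=\E R,\qquad \rho=\rho(1).
\]
Von Neumann's method accepts before it meets a rejection longer than $t$ with probability $p/(p+r_t)$. Thus $\rho$ is the expected length of its \textit{longest rejected run}, counted as $0$ when there is none. At the other extreme, $\rho(p)=0$.

\subsection{The problem and our results}

Prior knowledge consists of numbers $0<p_0\le p_1\le1$ and an integer \textit{cutoff} $M\ge2$ such that
\begin{equation}\label{eq:promise}
p_0\le p\le p_1,\qquad \E[L\,\mathbf{1}_{L>M}]\le p_0.
\end{equation}
The choice $p_1=1$ is always allowed. Any integer $M\ge2$ that bounds $L$, or is at least $\E L^2/p_0$, is a cutoff.

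Let $\calB_Q(T)$ be the infimum of the expected number of bits used on $T$, over the samplers that are exact for every trial satisfying \eqref{eq:promise} and make at most $Q$ expected calls on $T$. Our main result is that, for an absolute constant $C$, every trial satisfying \eqref{eq:promise}, and every $Q\ge CM^4p^2/p_0^3$,
\begin{equation}\label{eq:main}
\bigl|\calB_Q(T)-\ell-\rho(p_1)\bigr|=O\bigl(\log(QM/p_0)\bigr).
\end{equation}
One sampler attains the upper bound for all these trials (Section~\ref{ub}), while the lower bound holds even for samplers tailored to $T$ (Section~\ref{lb}). The formula gives the cost to first order whenever its error term is small compared with $\ell+\rho(p_1)$.

For a set $A\subseteq\{0,1\}^n$ with a membership test, we have $L=M=n$ and
\[
\ell+\rho(p_1)=\left(2-p/p_1\right)n.
\]
This explains the opening example. For the primes below $x=2^n$ with $n\ge5$, we know from \cite{rs} that $1<p\ln x<1+3/(2\ln x)$, so we can take $\rho(p_1)=O(1)$. For $1/n\le\eps\le1$, Theorem~\ref{thm:ub} then gives an exactly uniform prime from $n+O(\eps n+\log n)$ bits and $O(n/\eps^4)$ deterministic primality tests on average.

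We begin in Section~\ref{free} with a sampler that needs no prior knowledge. It uses $O(\ell+\rho)$ bits and $O(1/p)$ calls, the same order of calls as von Neumann's method. Section~\ref{inc} applies it to increasing functions.

\subsection{Preliminary results}

A coin of known bias can be flipped with a number of bits that exceeds $t$ with probability at most $2^{-t}$. A uniform choice among $k$ objects costs $\log k+O(1)$ expected bits. So does comparing a uniform $U\in[0,1)$ with $k$ numbers independent of it, since $t$ digits leave some comparison open with probability at most $2k2^{-t}$.

Suppose that an attempt returns each $w\in A$ with probability $\alpha2^{-|w|}$, where $\alpha>0$ does not depend on $w$, and otherwise fails. Repeating it until it succeeds is exact. By Wald's identity, this multiplies its expected costs by $1/(\alpha p)$.

Next, define
\[
\Lambda(k)=\sum_{t\ge0}\min(1,ku_t).
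\]
If we run $T$ on $k$ uniform sequences, however dependent, the longest run has expected length at most $\Lambda(k)$ by the union bound. Since $u_t/p=\PR(|W|>t)+r_t/p$, we have
\begin{equation}\label{eq:Lambda}
\begin{gathered}
\max(\ell,\rho)\le\Lambda(1/p)\le\ell+2\rho,\\
\Lambda(k)\le(1+kp)\Lambda(1/p).
\end{gathered}
\end{equation}
Also $\ell\ge\max(1,\log(1/p))$, because $2^{-|w|}\le p$ for $w\in A$.

We need three tools. The first is convolution hashing \cite{mnt}, applied to infinite sequences. Let $Y,Z$ be independent sequences of fair bits. The \textit{batch} of size $k=2^d$ consists of the sequences $X^e$, $e\in\{0,1\}^d$, given by
\[
X^e_i=Y_i\oplus e_1Z_i\oplus\cdots\oplus e_dZ_{i+d-1}.
\]
The first $t$ digits of all its members cost at most $2t+d$ bits, and we reveal them only as needed. Padding $e$ with zeros makes the batches of different sizes nested.

\begin{pro}\label{pro:batch}
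The members of a batch are uniform and pairwise independent. For each $e$, the pair $(X^e,Z)$ has the law of $(Y,Z)$ and generates the same batch in a different order.
\end{pro}

\begin{proof}
Given $Z$, the sequence $X^e$ is a translate of $Y$. It is therefore uniform and independent of $Z$. Using it in place of $Y$ changes each index $e'$ into $e\oplus e'$. If $e\ne e'$ and $j$ is the last position where they differ, digit $i$ of $X^e\oplus X^{e'}$ is $Z_{i+j-1}$ plus a sum of earlier digits of $Z$. Hence $X^e\oplus X^{e'}$ is uniform and independent of $X^e$.
\end{proof}

A batch pays two bits per digit. To pay only one, we use small-bias generators \cite{nn,aghp}. From $O(\log(M/\eta))$ fair bits, these produce $s\in\{0,1\}^M$ with $|\E(-1)^{z\cdot s}|\le\eta$ for every nonzero $z\in\{0,1\}^M$. The following is a standard consequence.

\begin{pro}\label{pro:shift}
Let $0<v<1$. With $O(\log(M/v))$ bits, one can generate shifts $s_1,\ldots,s_k\in\{0,1\}^M$, where $k$ is the power of two in $[2/v,4/v)$, with the following property. For an independent uniform $Y\in\{0,1\}^M$ and every real function $g$,
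\[
\Var\Bigl(\frac1k\sum_{j=1}^kg(Y\oplus s_j)\Bigr)\le v\Var g(Y).
\]
\end{pro}

\begin{proof}
Feed the members of a batch to a generator with $\eta=v/2$. By Parseval's identity, the left side equals
\[
\sum_{z\ne0}\hat g(z)^2\,\E\Bigl(\frac1k\sum_j(-1)^{z\cdot s_j}\Bigr)^2.
\]
Pairwise independence bounds each expectation by $1/k+\eta^2\le v$.
\end{proof}

The last tool is a Bernoulli factory \cite{ko}. Division of unknown biases is known to be possible \cite{np}. We give a short version whose use of fair bits is easy to count.

\begin{pro}\label{pro:div}
Given coins with unknown biases $a>b>0$, one can flip a coin of bias $b/(3a)$ with $2/(a-b)$ expected flips, one fair bit per flip, and $O(1)$ further expected bits.
\end{pro}

\begin{proof}
Repeatedly choose one of the coins with a fair bit and flip it. Stop when the $a$-coin has shown more heads than the $b$-coin. The difference of the two counts has drift $(a-b)/2$, so Wald's identity gives the expected number of flips. If the $b$-coin has shown $J$ heads, answer heads with probability $J/(J+2)$.

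Put $\theta=b/(a+b)$ and $x=\theta(1-\theta)$. Then $\PR(J=j)=(1-\theta)C_jx^j$, where $C_j$ is the $j$th Catalan number. Thus $\sum_jC_jx^j=(1-\theta)^{-1}$, and so $\sum_jC_{j+1}x^j=(1-\theta)^{-2}$. Since $C_{j+1}/C_j=1+3j/(j+2)$,
\[
1+3\,\E\frac{J}{J+2}=\frac1{1-\theta}=1+\frac ba.\qedhere
\]
\end{proof}

\section{An upper bound with no prior knowledge}\label{free}

A random accepted member of a batch is a biased sample. We cannot compute the bias at a word $w$, but we can simulate it by drawing new batches through $w$, and this is enough to divide it out.

It will be useful to weight the calls. Suppose that a complete run of $T$ on fair bits takes a nonnegative amount of \textit{work} with mean $\tau$. Counting calls is the case where every run takes work $1$.

\begin{pro}\label{pro:amp}
Let $k=2^d$. There is an attempt that returns each $w\in A$ with probability $\alpha2^{-|w|}$, where
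\[
\alpha\ge\frac{k}{12(1+kp)}
\]
does not depend on $w$. On average it uses $O((1+kp)(\Lambda(k)+d))$ bits and $O((1+kp)k\tau)$ work. If we know that $kp\le1$, we can have $\alpha=k/12$ exactly, with the same costs. The case $p=0$ is allowed.
\end{pro}

\begin{proof}
Run $T$ on a batch of size $k$, and let $N$ members be accepted. Fail if $N=0$. Otherwise choose an accepted member uniformly, and let $w$ be its accepted prefix. By Proposition~\ref{pro:batch}, a given word $w$ is chosen with probability $k2^{-|w|}a(w)$, where
\[
a(w)=\E[\,1/N\mid Y\text{ begins with }w\,].
\]
Under this conditioning, every member other than $Y$ is still uniform. The conditional mean of $N$ is thus at most $1+kp$, and Jensen's inequality gives $a(w)\ge1/(1+kp)$. To flip a coin of bias $a(w)$, draw a fresh batch in which $Y$ begins with $w$, run $T$ on the other members, and answer heads with probability $1/N$.

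We need a second coin whose bias does not depend on $w$. Take
\[
b=\frac14\,\E\frac1{1+N},
\]
which we can flip using an unconditioned batch. Write $y=kp$. Then $\E N=y$ and $\Var N\le y$, so
\[
\E\frac1{1+N}=\frac1{1+y}+\frac1{(1+y)^2}\,\E\frac{(N-y)^2}{1+N}
\]
lies between $1/(1+y)$ and $2/(1+y)$. Hence
\begin{equation}\label{eq:b}
\frac1{4(1+kp)}\le b\le\frac{a(w)}2.
\end{equation}
If we know that $kp\le1$, we take $b=1/4$ instead, and \eqref{eq:b} still holds.

Use Proposition~\ref{pro:div} to keep $w$ with probability $b/(3a(w))$, and fail otherwise. This gives $\alpha=kb/3$. Given $w$, the expected number of flips is at most $4(1+kp)$. Each flip uses at most one fresh batch, in which every run is on a uniform sequence. It therefore costs $O(\Lambda(k)+d)$ bits and at most $k\tau$ work on average, as does the first batch. Wald's identity finishes the proof.
\end{proof}

We would like to take $k$ close to $1/p$. Trying each power of two with fresh bits would lose a factor of $\log(1/p)$, so we search inside nested batches.

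\begin{thm}\label{thm:free}
There is one sampler that is exact for every trial with $p>0$ and uses, on average, $O(\ell+\rho)$ bits and $O(1/p)$ calls. More generally, its expected work is $O(\tau/p)$.
\end{thm}

\begin{proof}
Take three independent families of nested batches. Run $T$ on their batches of sizes $1,2,4,\ldots$, and let $K$ be the first size at which some member is accepted. Then apply Proposition~\ref{pro:amp} with $k=K$ and fresh bits. Repeat the whole attempt until it succeeds. The output law is $\mu$ for each value of $K$, so the sampler is exact.

The union bound and Chebyshev's inequality give
\[
\PR(K\le2^d)\le3\cdot2^dp,\qquad \PR(K>2^d)\le(2^dp)^{-3}.
\]
By the first bound, $Kp>1/6$ with probability at least $1/2$. An attempt therefore succeeds with probability at least $1/168$. By the second, $\E(1+Kp)^2=O(1)$.

Consider the search for $K$. A family reaches size $2^d$ only if the other two had no accepted member at smaller sizes. That event is independent of the family and has probability at most $\min(1,(2^{d-1}p)^{-2})$. Moreover,
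\[
\sum_{d\ge0}3\cdot2^d\min\bigl(1,(2^{d-1}p)^{-2}\bigr)=O(1/p).
\]
The search thus takes $O(\tau/p)$ expected work, and meets a run longer than $t$ with probability $O(u_t/p)$. Its longest run has expected length $O(\Lambda(1/p))$, so it uses $O(\Lambda(1/p)+\E\log K)$ expected bits.

Now $\log K\le\log(1/p)+Kp$. By \eqref{eq:Lambda}, the search costs $O(\ell+\rho)$ bits. For the same reasons, given $K$, the second step costs $O((1+Kp)^2(\ell+\rho))$ bits and $O((1+Kp)^2\tau/p)$ work. Averaging over $K$ proves the theorem.
\end{proof}

\section{A sharp upper bound for $\calB_Q(T)$}\label{ub}

We now remove the constant factor. All our runs will read shifts of a single sequence $Y$. When one of them accepts after $i$ digits, the digits \textit{after} position $i$ are used to estimate how much probability its word may receive. This estimate is independent of the word, so its bias is the same for all words. The remaining error is a small deficit, which Proposition~\ref{pro:amp} restores exactly.

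The selection step is a form of the interval method \cite{hh}. Restoring a deficit from a second source is the idea of the acceptance-complement method \cite{kp}, although here the size of the deficit is unknown.

Assume \eqref{eq:promise} and let $1/M\le\eps\le1/8$. Then
\begin{equation}\label{eq:tail}
u_M\le\eps p_0,\qquad \sum_{t\ge M}u_t\le p_0.
\end{equation}
Draw two independent families of shifts $(s_j)$ and $(s'_j)$ from Proposition~\ref{pro:shift} with $v=\eps^2p_0$. This takes $O(\log(M/p_0))$ bits. Let $Y$ be an independent sequence of fair bits.

For $1\le j\le k$, \textit{candidate} $j$ is the run of $T$ on $(Y_1,\ldots,Y_M)\oplus s_j$. The \textit{check at position} $i$ consists of the $k$ runs on the words $(Y_{i+1},\ldots,Y_{i+M})\oplus s'_j$. A run that exhausts its word is abandoned. For $0\le t\le M$, let $\hat q_{i,t}$ be the fraction of the runs of this check that have not rejected within $t$ digits. Its mean is $q_t=p+r_t$.

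Write $[x]$ for the point of $[p_0,p_1]$ closest to $x$, and put
\[
\hat c_{i,t}=\frac1{[\hat q_{i,t}]},\qquad \hat c_{i,-1}=0,\qquad c_t=\frac1{[q_t]}.
\]
Then $\hat c_{i,t}$ is nondecreasing in $t$ and at most $1/p_0$. By \eqref{eq:R}, $pc_t=\PR(R\le t)$. We will repeatedly use the following property.

\begin{itemize}
\item[$(*)$] For each $i$, the sequence $(\hat c_{i,t})_t$ is independent of $(Y_1,\ldots,Y_i,s_1,\ldots,s_k)$, and its law does not depend on $i$.
\end{itemize}

We lay labeled intervals end to end on $[0,\infty)$. At time $m=1,\ldots,2M$, reveal $Y_m$. Every candidate that has accepted a word $w$ of length $i$, with $0\le m-i\le M$, receives a new interval with label $w$ and length
\[
(\hat c_{i,m-i}-\hat c_{i,m-i-1})/k.
\]
These lengths use no digit of $Y$ beyond $Y_m$. A check is run only at positions where a candidate accepts. Let $F_m$ be the total length laid by time $m$, with $F_0=0$.

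The \textit{main attempt} takes an independent uniform $U\in[0,1)$, revealed as needed. It stops at the first time that $U<F_m$ and returns the label of the interval containing $U$. It fails if $U\ge F_{2M}$. For the analysis, we regard all intervals up to time $2M$ as defined even if the attempt stops earlier.

\begin{pro}\label{pro:main}
The main attempt uses at most $\ell+\rho(p_1)+8\eps M+O(\log(M/p_0))$ expected bits, and fails with probability at most $4\eps$. Moreover, $\E(F_{2M}-1)_+\le3\eps$.
\end{pro}

\begin{proof}
Fix $i$ and $t$, and drop them from the notation. Put $\xi=|[\hat q]/[q]-1|$. We claim that $\xi\le|\hat q/q-1|$. If $q\le p_1$, this holds because $[q]=q$ and $x\mapsto[x]$ does not increase distances. If $q>p_1$, then $\xi\le(1-\hat q/p_1)_+\le(1-\hat q/q)_+$. Proposition~\ref{pro:shift} now gives $\E\xi^2\le v/q\le v/p$.

We have $|\hat c-c|=\xi\hat c$, and therefore $\hat c\le c+\xi\hat c\le1/p+\xi/p_0$. It follows that
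\begin{equation}\label{eq:c}
p\,\E|\hat c-c|\le\E\xi+\frac{p}{p_0}\E\xi^2\le\eps+\eps^2\le2\eps.
\end{equation}

Next fix $m$. A candidate accepted at length $i\le\min(m,M)$ contributes $\hat c_{i,t}/k$ to $F_m$, where $t=\min(m-i,M)$. Replace each such $\hat c_{i,t}$ by $c_t$. Each candidate accepts with probability at most $p$. By $(*)$ and \eqref{eq:c}, the expected absolute change in $F_m$ is at most $2\eps$.

The resulting sum is the average, over the shifts $s_j$, of a fixed function $g$ with $0\le g\le1/p$. Its mean is
\[
\phi_m=\PR\bigl(|W|\le M,\ R\le M,\ |W|+R\le m\bigr).
\]
Thus $\Var g\le1/p$. By Proposition~\ref{pro:shift}, the average has standard deviation at most $\sqrt{v/p}\le\eps$. We conclude that
\begin{equation}\label{eq:F}
\E|F_m-\phi_m|\le3\eps.
\end{equation}
Since $\phi_{2M}\le1$, this proves the last claim.

For every $t$, \eqref{eq:R} gives $\PR(R>t)\le r_t/p$, and so
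\begin{equation}\label{eq:both}
\PR(|W|>t)+\PR(R>t)\le u_t/p.
\end{equation}
For $t=M$, the right side is at most $\eps$. Hence $\phi_{2M}\ge1-\eps$, and the failure probability $\E(1-F_{2M})_+$ is at most $4\eps$.

In the same way, for $0\le m<2M$, the attempt reads more than $m$ digits of $Y$ with probability
\[
\E(1-F_m)_+\le\PR(|W|+R>m)+4\eps.
\]
These probabilities sum to at most $\ell+\rho(p_1)+8\eps M$. Finally, $U$ is compared with at most $k(M+1)$ endpoints, which are jointly independent of it. Together with the shifts, this costs $O(\log(M/p_0))$ bits.
\end{proof}

\begin{thm}\label{thm:ub}
Given $p_0,p_1,M$ and $1/M\le\eps\le1$, there is a sampler that is exact for every trial satisfying \eqref{eq:promise}. On average it uses at most
\[
\ell+\rho(p_1)+O\bigl(\eps M+\log(M/p_0)\bigr)
\]
bits and $O(\eps^{-4}p^2/p_0^3)$ calls.
\end{thm}

\begin{proof}
Replacing $(M,\eps)$ by $(8M,\eps/8)$, we may assume $\eps\le1/8$.

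\textit{The deficit.} By $(*)$, the number $\kappa=\E\hat c_{i,M}\le1/p_0$ does not depend on $i$. If $w\in A$ and $|w|\le M$, each candidate accepts $w$ with probability $2^{-|w|}$. By $(*)$ again, the intervals labeled $w$ have expected total length $\kappa2^{-|w|}$. The probability $\nu(w)$ that the main attempt returns $w$ is the expected length of their part inside $[0,1)$. For all $w\in A$, put
\[
D(w)=\kappa2^{-|w|}-\nu(w).
\]
If $|w|\le M$, this is the expected length labeled $w$ beyond $1$. If $|w|>M$, it equals $\kappa2^{-|w|}$. Thus $D\ge0$, and Proposition~\ref{pro:main} and \eqref{eq:tail} give
\[
\sum_wD(w)\le\E(F_{2M}-1)_++u_M/p_0\le4\eps.
\]

\textit{A trial for the deficit.} Define a new trial $T'$ as follows. Draw both families of shifts and a uniform $j\in\{1,\ldots,k\}$. Pad $s_j$ with zeros and run $T$ to completion on $Y\oplus s_j$. If it rejects, reject. If it accepts a word $w$, compute a number $\theta$:
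\begin{itemize}
\item If $|w|\le M$, lay all the intervals up to time $2M$. Let $\theta$ be $k$ times the length beyond $1$ of the intervals of candidate $j$.
\item If $|w|>M$, run the check at position $|w|$ and let $\theta=\hat c_{|w|,M}$.
\end{itemize}
In both cases $\theta\le1/p_0$. Accept with label $w$ with probability $p_0\theta$, and reject otherwise. Averaging over $j$ in the first case, and using the independence of the check in the second, we see that $T'$ accepts with label $w$ with probability exactly $p_0D(w)$. Its acceptance probability $p'$ is at most $4\eps p_0$.

\textit{Exactness.} Let $k'$ be the largest power of two not exceeding $1/(4\eps p_0)$. Then $k'p'\le1$. Applied to $T'$, the second form of Proposition~\ref{pro:amp} returns the label $w$ with probability $D(w)/\beta$, where
\[
\beta=\frac{12}{k'p_0}\le96\eps
\]
is known. Call this the \textit{correction}. A round performs the correction with probability $\beta/(1+\beta)$ and the main attempt otherwise. It returns each $w\in A$ with probability
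\[
\frac{\nu(w)+D(w)}{1+\beta}=\frac{\kappa}{1+\beta}\,2^{-|w|}.
\]
Repeating rounds is therefore exact. The expected number of rounds is at most $(1+96\eps)/(1-4\eps)=1+O(\eps)$.

\textit{Bits.} Apart from its last coin, $T'$ reads at most $L+m_0$ bits, where $L$ is the length of its first run of $T$ and $m_0=2M+O(\log(M/p_0))$. Its length thus exceeds $m_0+2t$ with probability at most $u_t+2^{-t}$. Let $\Lambda'$ be the function $\Lambda$ of $T'$. By \eqref{eq:tail},
\[
\Lambda'(k')\le m_0+2(M+k'p_0)+2\log k'+O(1).
\]
Since $k'p_0\le1/\eps\le M$, a correction costs $O(M+\log(1/p_0))$ expected bits. It occurs with probability $O(\eps)$. By Proposition~\ref{pro:main}, one round therefore satisfies the claimed bound. Equations \eqref{eq:tail} and \eqref{eq:both} give $\ell+\rho(p_1)\le2M+1$, so the factor $1+O(\eps)$ is absorbed in the error term.

\textit{Calls.} Let $N$ be the number of accepted candidates. We have $\E N\le kp$ and $kp\ge1$. Proposition~\ref{pro:shift} gives $\E N^2\le k^2p^2+k^2vp\le2k^2p^2$. Laying all intervals takes at most $k+kN$ calls, so the main attempt makes $O(k^2p)$ calls on average.

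Given $Y$ and the shifts, $T'$ lays the intervals with probability $N/k$. Its mean number of calls to $T$ is thus at most
\[
\tau=1+kp+\E[N(1+N)]=O(k^2p^2).
\]
By Proposition~\ref{pro:amp}, corrections contribute $O(\beta k'\tau)=O(k^2p^2/p_0)$ expected calls per round. Substituting $k<4/(\eps^2p_0)$ completes the proof.
\end{proof}

Taking $\eps=1/M$ gives the upper bound in \eqref{eq:main}. If instead $\eps$ is fixed and $p_0$ is within a constant factor of $p$, the number of calls is within a constant factor of von Neumann's.

\section{A lower bound for $\calB_Q(T)$}\label{lb}

If a sampler returns $w$ after using only $|w|+t$ bits, few of its executions can do the same. Together they inspect almost none of the rejected words that are much longer than $t$. Those words could all have been accepted, in which case $w$ would deserve a smaller probability.

\begin{thm}\label{thm:lb}
Let $T$ satisfy \eqref{eq:promise} and let $Q\ge1$. Then
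\[
\calB_Q(T)\ge\ell+\rho(p_1)-\log\frac{QM^2}{p^3}-4.
\]
\end{thm}

\begin{proof}
Take a sampler that is exact for all trials satisfying \eqref{eq:promise}. On $T$, let it use $B$ bits, make $H$ calls with $\E H\le Q$, and return $W$. An \textit{execution} is determined by the finite word of fair bits that the sampler reads before returning. An execution with $B$ bits has probability $2^{-B}\le\mu(W)$, so
\begin{equation}\label{eq:trivial}
B-|W|\ge-\log(1/p).
\end{equation}

Put $g=\lceil\log(QM^2/p^2)\rceil$. Fix $w\in A$ and an integer $t\ge0$. Let $E_w$ be the set of executions on $T$ with
\[
W=w,\qquad B\le|w|+t,\qquad H\le MQ.
\]
Each has probability at least $2^{-|w|-t}$, and their total probability is at most $2^{-|w|}/p$. There are thus at most $2^t/p$ of them.

Call a rejected word \textit{long} if its length exceeds $t+g$, and give each word $z$ the mass $2^{-|z|}$. A call reveals the verdict of at most one word. The long words seen by the executions in $E_w$ therefore have total mass at most
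\[
\frac{2^t}{p}\cdot MQ\cdot2^{-t-g}\le\frac pM.
\]

List the unseen long words and turn them into accepted words one at a time. Stop just before the acceptance probability would exceed $p_1$, or change all of them if this never happens. Each has mass at most $2^{-g}\le p/M$. In either case, the new trial has acceptance probability $p'\in[p,p_1]$ with
\[
p'\ge\bar q-p/M,\qquad\text{where }\bar q=\min(p_1,p+r_{t+g}).
\]
The law of $L$ has not changed, so the new trial satisfies \eqref{eq:promise}. Every execution in $E_w$ receives the same answers from it and still returns $w$. Exactness for the new trial, together with $p',\bar q\ge p$, gives
\[
\PR(E_w)\le\mu(w)\,\frac{p}{p'}\le\mu(w)\Bigl(\frac p{\bar q}+\frac1M\Bigr).
\]

The last factor does not depend on $w$, and $p/\bar q=\PR(R\le t+g)$. Sum over $w$ and use $\PR(H>MQ)\le1/M$. We obtain
\[
\PR(B-|W|>t)\ge\PR(R>t+g)-2/M.
\]
Now sum over $0\le t<M$. The first $g$ terms of $\E R=\sum_{t\ge0}\PR(R>t)$ total at most $g$. Those with $t\ge M$ total at most $\sum_{t\ge M}u_t/p\le1$. Hence
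\[
\E(B-|W|)_+\ge\rho(p_1)-g-3.
\]
By \eqref{eq:trivial}, $\E B\ge\ell+\rho(p_1)-g-3-\log(1/p)$, which implies the theorem.
\end{proof}

This completes the proof of \eqref{eq:main}. The lower bound concerns samplers that return the accepted word and know only \eqref{eq:promise}. If we want less than the whole word, or know more about the trial, the upper bounds remain valid but a lower bound needs its own argument.

\section{Bounds for increasing functions}\label{inc}

We return to the setting of \cite{lw}. Let $n\ge2$, and let $f:[0,1]^n\to[0,1]$ be nondecreasing in each coordinate, with $p=\int f>0$. For an integer $h\ge1$, we want the first $h$ binary digits of every coordinate of a point with density $f/p$, with exactly the right joint law. We can evaluate $f$ at points of our choice, and we do not know $p$.

\begin{thm}\label{thm:inc}
This can be done with $O(n\log n+nh+\log(1/p))$ bits and $O(1/p)$ evaluations on average.

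Conversely, let $f_0$ be the indicator of $\{\sum_ix_i\ge n/2\}$. A method that is exact for all such $f$ and makes $2^{o(n\log n)}$ expected evaluations on $f_0$ uses at least $(\frac12-o(1))n\log n$ expected bits on $f_0$, even for $h=1$.
\end{thm}

\begin{proof}
Put $d=n+1$ and
\[
\Gamma=\{z\in(0,1]^d:\ z_d<f(1-z_1,\ldots,1-z_n)\}.
\]
This set has volume $p$ and is closed under decreasing coordinates within $(0,\infty)^d$. If $V$ is uniform on the cube and conditioned to lie in $\Gamma$, then $(1-V_1,\ldots,1-V_n)$ has density $f/p$.

Our trial reads each coordinate of $V$ through its first digit $1$, using $G$ bits in total. At stage $j$, it has read $j$ further digits of every coordinate. It starts at stage $j_0=\max(h,\lceil\log d\rceil)$ and uses the two-corner test of \cite{lw}. It accepts if the upper corner of the feasible box is in $\Gamma$, rejects if the lower corner is not, and otherwise moves to the next stage. An accepted word determines the required digits.

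With $\sigma=1+2^{-j}$, both corners lie between $V/\sigma$ and $\sigma V$. If stage $j\ge j_0$ is inconclusive, then $V\in\sigma\Gamma\setminus\sigma^{-1}\Gamma$. This has probability at most
\[
p(\sigma^d-\sigma^{-d})\le3pd\,2^{-j}\le3p\,2^{j_0-j}.
\]
In particular, a run takes $O(1)$ evaluations on average. Also $\E2^{G/2}=(1+\sqrt2)^d\le2^{3d/2}$, so $\PR(G>t)\le2^{(3d-t)/2}$. With $t_0=dj_0+3d+2\log(1/p)$, we get
\begin{equation}\label{eq:inc}
\PR\bigl(L>t_0+(d+2)i\bigr)\le4p\,2^{-i}
\end{equation}
for all integers $i\ge0$. Hence $\Lambda(1/p)\le t_0+O(d)$. The first claim follows from \eqref{eq:Lambda} and Theorem~\ref{thm:free}.

For the converse, we use $f_0$ as a fooling function, as Hinrichs, Novak and Wo\'zniakowski \cite{hnw} do for integration. Fix $0<\gamma<1/2$ and $t>0$, and let $Q=2^{o(n\log n)}$ bound the expected number of evaluations. Call an execution on $f_0$ \textit{short} if it uses at most $b=(\frac12-\gamma)n\log n$ bits and $nQ$ evaluations. Together, the short executions evaluate at most $2^bnQ$ points.

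Write $S(\bfx)=(\sum_ix_i-n/2)/\sqrt n$. Let $f_-$ be the indicator of the union of $\{S\ge t\}$ and the sets $\{\bfx\ge\bfy\}$, over the evaluated points $\bfy$ with $f_0(\bfy)=1$. Let $f_+$ be the indicator of $\{S\ge-t\}$ with the sets $\{\bfx\le\bfy\}$ removed, over the evaluated points with $f_0(\bfy)=0$. Both functions are increasing and agree with $f_0$ at all evaluated points. Each point adds or removes a subset of a simplex of volume $(t\sqrt n)^n/n!\le(et/\sqrt n)^n$. So $f_-$ and $f_+$ differ from the indicators of $\{S\ge t\}$ and $\{S\ge-t\}$ on sets of volume $o(1)$.

Let $E$ be the event that more than $n/2+\sqrt{tn}$ of the leading digits equal $1$. For a uniform point, $S$ and the normalized number of leading ones converge jointly to a normal pair with positive correlation. Letting $n\to\infty$ and then $t\to\infty$, the probability of $E$ therefore tends to $1$ under the density proportional to $f_-$, and to $0$ under the density proportional to $f_+$.

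Short executions are unchanged on both functions. By exactness, their total probability is at most $\PR_{f_-}(E^c)+\PR_{f_+}(E)$, so it tends to $0$. Markov's inequality for the evaluations now shows that more than $b$ bits are used with probability $1-o(1)$. Since $\gamma$ is arbitrary, the claim follows.
\end{proof}

If $p$ is known, \eqref{eq:inc} supplies a cutoff $M=O(t_0\log t_0)$ for $p_0=p_1=p$. Theorem~\ref{thm:ub} then gives a complete sample from
\[
(n+1)\max\bigl(h,\log(n+1)\bigr)+O\bigl(n+\log(h/p)\bigr)
\]
expected bits and $O(M^4/p)$ expected calls.

\section{Conclusion}

Given a lower bound on the acceptance probability, a cutoff and polynomially many calls, an exact black-box sampler has to pay for two of von Neumann's runs, up to a logarithmic error: the accepted one and the longest rejected one. An upper bound on the acceptance probability reduces the second payment according to \eqref{eq:R}.

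Two questions remain. We do not know whether the leading constant of Theorem~\ref{thm:ub} can be attained with polynomially many calls and no prior knowledge. We have also not determined the best dependence of the number of calls on $\eps$ and $p/p_0$.

\end{document}
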